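# A Dichotomy for Commitment in Polymatrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader's optimal commitment is easy to compute against one follower and hard to approximate against many, even if the followers do not interact. We determine which restrictions on the leader–follower games remove this hardness. Consider any class of two-player games closed under duplicating, deleting and reordering the leader's actions. For both optimistic and pessimistic followers, we prove that commitment in one-level tree polymatrix games over the class is either polynomial or NP-hard. The same holds for Bayesian leadership games. There are only two polynomial cases: the leader's value functions are all concave, or pure commitments suffice, in both cases up to arbitrarily small perturbations. For finitely generated classes, we also determine when an additive approximation scheme exists, assuming P ≠ NP, and the exact approximation threshold, assuming NP ⊄ BPP. Finally, we extend the dichotomy to arbitrary graphs, when the followers play pure equilibria and the games between them satisfy similar closure conditions.

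## 1 Introduction

In a leadership game, one player commits to a mixed strategy and the others observe it before acting. The model is widely used in security, where one defender often faces many attackers with different goals. With a single follower, linear programming finds the best commitment. With many followers the problem is hard, and one would like to know which kinds of followers make it so. We answer this question for every class of games that is closed under duplicating, deleting and reordering the leader's actions.

**Related works.** With one follower, the problem is polynomial whether ties are broken in the leader's favour (the *optimistic* case; Conitzer and Sandholm 2006) or against her (the *pessimistic* case; von Stengel and Zamir 2010). With many follower types, the optimistic problem is Poly-APX-complete (Letchford, Conitzer, and Munagala 2009).

De Nittis, Marchesi, and Gatti (2018) asked which classes of multi-follower games admit efficient exact or approximation algorithms. They introduced *one-level tree polymatrix games* (OLTPGs), in which each follower plays only against the leader. They showed that these games are equivalent to Bayesian leadership games, and that the pessimistic problem is Poly-APX-complete too. OLTPGs are tractable with a fixed number of followers. With optimistic followers they are also tractable with a fixed number of leader's actions (Personnat et al. 2025). When followers interact, pessimism can raise the complexity (Coniglio, Gatti, and Marchesi 2018; Aussel, Salas, and Schmidt 2026). These results do not tell whether a given family of payoffs is easy or hard.

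The closest work on approximation is that of Cheng et al. (2015). Building on Lipton, Markakis, and Mehta (2003), they give an approximation scheme for Lipschitz, noise-stable objectives on a simplex, and hardness results for particular objectives. Our statements are modelled on the dichotomies for constraint satisfaction (Schaefer 1978; Thapper and Živný 2016) and on its optimal approximation algorithms (Raghavendra 2008; Brown-Cohen and Raghavendra 2015). Those theorems concern many variables over a finite domain, whereas a commitment is one point of a simplex of unbounded dimension.

**Original contributions.** The following results hold under both tie-breaking rules.

- We classify OLTPGs over every class, finitely generated or not (Theorem 1). The problem is polynomial if the class is *concave* or *pure*, and NP-hard otherwise.
- Unless P = NP, a finitely generated NP-hard class has an additive approximation scheme exactly when it is *continuous* (Theorem 1).
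- For every finitely generated class, we give a formula for the best worst-case approximation guarantee, assuming NP ⊄ BPP. Enumerating strategies of constant support, slightly perturbed in the pessimistic case, comes arbitrarily close to it (Theorem 10).
- On general graphs with pure-strategy followers, no further tractable case arises under the closure conditions of Section 5, provided that the leader's payoff depends on the followers' actions (Theorem 11).

The classification shows that neither tie-breaking rule is always the harder one. Some classes are trivial for optimistic followers and NP-hard for pessimistic ones, and for others the reverse holds.

## 2 Problem Formulation

Let $\Delta(S)$ be the set of distributions on a finite set $S$, and let $\Delta_r=\Delta([r])$, with vertices $e_i$. Interiors are relative to the simplex, and $\|\cdot\|$ is the $\ell_1$ norm. For $x\in\Delta(A)$ and $\pi:A\to[r]$, we write $\pi x\in\Delta_r$ for the distribution of $\pi(a)$ when $a\sim x$.

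**Definition 1.** An *edge game* $G=(L,F)$ is a pair of rational $r\times m$ matrices. They give the payoffs of the leader, who chooses a row, and of a follower, who chooses a column. For $y\in\Delta_r$, the *value* $f_G(y)$ is the largest (optimistic case) or smallest (pessimistic case) of the numbers $y^\top L_j$, over the columns $j$ maximizing $y^\top F_j$.

We fix one of the two rules, and drop the subscript $G$ when it is clear. The optimistic value is upper semicontinuous and the pessimistic value is lower semicontinuous.

For $\pi:A\to[r]$, let $G^\pi$ be the game with row set $A$ whose row $a$ copies row $\pi(a)$ of $G$. Its value at $x$ is $f_G(\pi x)$.

**Definition 2.** A *class* is a set of edge games closed under $G\mapsto G^\pi$. It is *finitely generated* if it consists of all the games $G^\pi$ with $G$ in some finite set.

**Definition 3.** An instance of $\mathrm{Commit}(\mathcal C)$ consists of a set $A$ of leader's actions, games $G_p\in\mathcal C$ with row set $A$, one for each follower $p$, and rational weights $w_p\ge0$ with sum one. We set
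$$V(x)=\sum_p w_p f_{G_p}(x),\qquad \mathrm{OPT}=\sup_{x\in\Delta(A)}V(x).$$

With uniform weights, this is an OLTPG with the leader's utility normalized. With arbitrary weights, it is a Bayesian game in which $w_p$ is the probability of type $p$.

We call the problem *polynomial* if one can compute in polynomial time both OPT and a strategy attaining it. In the pessimistic case the supremum may not be attained, so we allow the strategy an additive loss $\alpha$, in time polynomial also in $\log(1/\alpha)$.

**Example 1.** Suppose the leader's actions are patrol schedules. Each attacker cares only about what a schedule does at his own sites, and his map $\pi$ records this.

- In the *deterrence game*, the rows are "guarded" and "unguarded". The attacker gets $0$ by staying home, and $-1$ or $1$, respectively, by attacking. The leader gets $1$ if he stays home and $0$ otherwise. The optimistic value is $\mathbf 1[y_1\ge\frac12]$ and the pessimistic value is $\mathbf 1[y_1>\frac12]$.
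- In the *decoy game*, the guard is at a valuable site, at a decoy, or elsewhere. The attacker chooses the less guarded of the two sites. The leader gets $1$ if he chooses the decoy and $0$ otherwise. The two values are $\mathbf 1[y_1\ge y_2]$ and $\mathbf 1[y_1>y_2]$.

**Cells.** The *forms* of $G$ are the coordinates $y_i$ and the linear functions given by nonzero differences of two columns of $F$, or of two columns of $L$. We scale them to have integer coefficients.

A *cell* is a maximal subset of $\Delta_r$ on which each form has a constant sign in $\{-,0,+\}$. It is the relative interior of a rational polytope, and its closure is a union of cells. A *chamber* is a cell on which no form vanishes. On each cell $K$, the value equals a linear function $\lambda_K$ given by a column of $L$.

A pessimistic supremum is approached through limits, so we need two limiting versions of the value. For an ordering $\tau=(\tau_1,\dots,\tau_r)$ of the rows, define in the pessimistic case
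$$\bar f(y)=\max\{\lambda_K(y):K\text{ a chamber},\ y\in\operatorname{cl}K\},\qquad f^\tau(y)=\lim_{\delta\downarrow0}f\Big(\frac{y+\sum_i\delta^ie_{\tau_i}}{1+\sum_i\delta^i}\Big).$$
Thus $f^\tau(y)=\lambda_K(y)$ for the following chamber $K$. A form that is nonzero at $y$ keeps its sign, and every other form takes the sign of its first nonzero coefficient in the order $\tau$.

In the optimistic case, set $\bar f=f^\tau=f$. Under both rules, $\bar f$ is upper semicontinuous and linear on each cell, and $f,f^\tau\le\bar f$.

Fix an ordering $a_1,a_2,\dots$ of $A$. To *tremble* $x$, in the pessimistic case, is to add $\delta^t$ to each $x(a_t)$ and normalize. In the optimistic case, trembling does nothing. If $\pi$ is onto and $\tau$ lists the rows by first appearance, the value of $G^\pi$ at the trembled strategy tends to $f_G^\tau(\pi x)$ as $\delta\downarrow0$. The relevant signs are those of rational polynomials in $\delta$. Hence, for rational $x$, a $\delta$ with polynomially many bits gets within $\alpha$ of the limit.

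**Definition 4.** An edge game is

- *concave* if $\bar f$ is concave on $\Delta_r$;
- *pure* if $\bar f(y)\le\sum_i y_i f^\tau(e_i)$ for all $y$ and $\tau$;
- *continuous* if $\bar f$ is continuous on the interior of $\Delta_r$.

A class has one of these properties if all its games do.

Concave games are continuous. If $G$ is continuous, the restriction of $\bar f$ to the interior is continuous with finitely many linear pieces. It therefore extends to a Lipschitz function $g$ on $\Delta_r$, which equals $\lambda_K$ on the closure of each chamber $K$. Consequently,
$$\begin{aligned}&\text{optimistic case:}&&f\ge g,\text{ with equality in the interior;}\\&\text{pessimistic case:}&&\bar f=f^\tau=g\text{ on }\Delta_r.\end{aligned}\tag{1}$$

**Theorem 1.** *For every class $\mathcal C$ and either tie-breaking rule, exactly one of the following cases applies.*

1. *The class is concave or pure. Then $\mathrm{Commit}(\mathcal C)$ is polynomial.*
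2. *The class is continuous, but neither concave nor pure. Then computing OPT is NP-hard, even up to an inverse-polynomial additive error. If $\mathcal C$ is finitely generated, there is an additive polynomial-time approximation scheme.*
3. *The class is neither continuous nor pure. Then approximating OPT within some additive constant is NP-hard.*

*The hardness results hold with uniform weights, within a subclass generated by two games.*

The theorem combines Theorems 2, 4, 5 and 9 below.

**Example 2.** Zero-sum games are concave and common-interest games are pure. Matching pennies and the $2\times2$ coordination game have values $\min(y_1,y_2)$ and $\max(y_1,y_2)$. Each generates a polynomial class, but together they generate a class in case 2.

The case can depend on the tie-breaking rule, in either direction.

- Let $F$ have columns $(2,0),(0,2),(1,1)$, worth $0,0,1$ to the leader. The pessimistic value is identically $0$. The optimistic value is $\mathbf 1[y_1=\frac12]$, which gives case 3.
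- Let $F$ have columns $(1,0),(0,1),(0,1)$, worth $1,1,0$ to the leader. The optimistic value is identically $1$. The pessimistic value is $\mathbf 1[y_1>\frac12]$, which gives case 3.

## 3 Finding an Exact Equilibrium

We start with the tractable cases. The linear program below combines the formulation of Conitzer and Korzhyk (2011) with the treatment of pessimism by von Stengel and Zamir (2010).

**Theorem 2.** *If $\mathcal C$ is pure or concave, then $\mathrm{Commit}(\mathcal C)$ is polynomial.*

*Proof.* Let $\mathcal C$ be pure, and let $\tau$ be the fixed ordering of $A$. For every $x$,
$$V(x)\le\sum_a x(a)\sum_p w_p f^\tau_{G_p}(e_a)\le\max_a\sum_p w_p f^\tau_{G_p}(e_a).$$
The last expression is computed by lexicographic comparisons of columns. Trembling a maximizing action approaches it.

Now let $\mathcal C$ be concave. For a column $j$ of an edge game, let $R_j$ be the cone of vectors $y\ge0$ to which $j$ is a best response. In the optimistic case, keep all the columns and put $\psi_j(y)=y^\top L_j$. In the pessimistic case, keep those with $R_j$ full-dimensional, which a linear program can test, and put
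$$\psi_j(y)=\min\{y^\top L_{j'}:F_{j'}=F_j\}.$$
In both cases $\bar f(y)$ is the maximum of $\psi_j(y)$ over the kept columns with $y\in R_j$. In the pessimistic case this holds because the best responses in a chamber are identical columns of $F$, and chambers are dense in $R_j\cap\Delta_r$ for every kept $j$.

Consider the program
$$\max\ \sum_p w_p\sum_j\psi_{p,j}(y^{p,j})\quad\text{s.t.}\quad x\in\Delta(A),\quad y^{p,j}\in R_{p,j},\quad\sum_jy^{p,j}=x\ \ \forall p,$$
where $j$ ranges over the kept columns. Each $\psi_{p,j}$ is a minimum of linear functions, so this is a linear program.

Fix $x$. By homogeneity of $\psi_{p,j}$ and concavity of $\bar f_{G_p}$, the inner sum is at most $\bar f_{G_p}(x)$. Putting all of $x$ on one column attains this bound. The program therefore maximizes $\sum_pw_p\bar f_{G_p}$. In the optimistic case this function is $V$. In the pessimistic case it bounds $V$ from above, and by (1) trembling approaches it. ∎

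The hardness proofs rest on the following observation. A game that rewards mixing can be used to hold the leader at one particular mixed point.

**Lemma 3.** *Suppose that $\bar f(y)>\sum_iy_i\bar f(e_i)$ for some $y$. Then there are a rational point $y^1$ that is not a vertex of $\Delta_r$, a linear function $\lambda$, and $c>0$ such that $\bar f(y^1)=\lambda(y^1)$ and*
$$\bar f(y)\le\lambda(y)-c\|y-y^1\|\qquad\text{for all }y\in\Delta_r.$$

*Proof.* By upper semicontinuity, the hypograph of $\bar f$ is the union of the hypographs of its linear pieces over the closed cells. Its convex hull is the hypograph of a concave polyhedral function, and the vertices of this hull are rational points of the graph of $\bar f$.

By hypothesis, some vertex lies above a point $y^1$ that is not a vertex of $\Delta_r$. Take a supporting hyperplane that touches the hull only there. It is not vertical, so on $\Delta_r$ it is the graph of a linear function $\lambda$. The claim follows, because a concave polyhedral function with a unique maximizer decreases at least linearly away from it. ∎

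**Theorem 4.** *If $\mathcal C$ is continuous but neither pure nor concave, then computing OPT up to an inverse-polynomial additive error is NP-hard.*

*Proof.* We reduce from MAX-CUT. Let $G_1\in\mathcal C$ be a game that is not pure. Since $f^\tau=\bar f$ in a continuous game, Lemma 3 applies to it and gives $y^1,\lambda,c$.

*A local failure of concavity.* We claim that there are $G_2\in\mathcal C$, a rational point $y^2$, a direction $d=e_a-e_b$, and constants $\kappa>0$ and $\kappa'$ such that one of the following holds for all small $s>0$.

- (Kink) The point $y^2$ is interior, and $\bar f(y^2+sd)+\bar f(y^2-sd)=2\bar f(y^2)+\kappa s$.
- (Jump) We have $y^2_b>0$ and $\bar f(y^2+sd)=\bar f(y^2)-\kappa+\kappa's$.

Suppose first that $g$ is not concave for some game of $\mathcal C$. By continuity, it is not concave on some interior segment in general position. So it has a strictly convex kink across an interior cell of codimension one. Let $y^2$ be a rational point of that cell. A form vanishing there has coefficients of both signs. Any two rows $a,b$ with different coefficients give (Kink).

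Otherwise, since $\mathcal C$ is not concave, (1) shows that the rule is optimistic and that $f(y^2)>g(y^2)$ for some game and some $y^2$. Choose $y^2$ with maximal support. We may take it rational, since $f$ and $g$ are linear on its cell. It is not interior, so we can pick $a$ outside its support and $b$ inside. By maximality, $f=g$ at $y^2+sd$, which gives (Jump).

*Mapping.* Let $([n],E)$ be a graph. Let $N\ge n$ be a sufficiently large common denominator of $y^1$ and $y^2$, with $N=O(n)$. Put $A=[N]\times\{+,-\}$, and define
$$m_i=x(i,+)+x(i,-),\qquad\operatorname{dev}(x)=\max_i|m_i-1/N|.$$
Each follower has a game $G_1^\pi$ or $G_2^\pi$. We first analyze the sum $\bar V(x)$ of the corresponding terms $\bar f(\pi x)$.

The *balancing followers* use $G_1$ and ignore signs. For every $i\ne j$, choose $\sigma:[N]\to[r]$ with histogram $Ny^1$ and $\sigma(i)\ne\sigma(j)$. Let $\sigma'$ be $\sigma$ with these two values swapped. Add one follower for each cyclic shift of $\sigma$ and of $\sigma'$.

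Over the shifts of one map, the points seen by the followers average to $y^1$, so the terms $\lambda$ have a constant sum. Also $\|\sigma m-\sigma'm\|=2|m_i-m_j|$. By Lemma 3, the total of the balancing followers is maximal when $\operatorname{dev}(x)=0$, and in general it is at least $2c\operatorname{dev}(x)$ below that maximum.

The *edge followers* use $G_2$. There is one for each ordered pair $(i,j)$ with $\{i,j\}\in E$. His map sends $(i,+),(j,-)$ to row $a$, and $(i,-),(j,+)$ to row $b$. It sends each of the other $N-2$ pairs to a single row, with histogram $Ny^2-e_a-e_b$ under (Kink) and $Ny^2-2e_b$ under (Jump).

*Balanced strategies.* Suppose $\operatorname{dev}(x)=0$, and put $t_i=Nx(i,+)\in[0,1]$. Follower $(i,j)$ sees $y^2+(t_i-t_j)d/N$ under (Kink), and $y^2+(1+t_i-t_j)d/N$ under (Jump). So the two followers of an edge contribute a known constant plus, respectively,
$$\frac\kappa N|t_i-t_j|\qquad\text{or}\qquad\kappa\,\mathbf 1\big[|t_i-t_j|=1\big].$$
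The sum $\sum_E|t_i-t_j|$ is convex, so its maximum over the cube is the size of a maximum cut. The sum of the indicators is never larger, and the two agree at Boolean points. In both cases the best balanced value determines the maximum cut.

*Unbalanced strategies.* If $\operatorname{dev}(x)<1/N$, rescale each pair to mass $1/N$. This gives a balanced $x'$ with the same support and $\|x-x'\|\le N\operatorname{dev}(x)$. The function $\bar f_{G_2}$ is Lipschitz on the relative interior of every face. This follows from (1), applied in the optimistic case to the subgame on that face.

So the edge followers give at most $O(|E|N\operatorname{dev}(x))$ more at $x$ than at $x'$. If $\operatorname{dev}(x)\ge1/N$, the same bound holds for any balanced $x'$, because payoffs are bounded. We take $O(|E|N)$ copies of each balancing follower. Then $\bar V$ is maximized by a balanced strategy, which settles the optimistic case.

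*The pessimistic case.* If all the maps are onto, (1) and trembling show that OPT equals $\max\bar V$ after normalization. To make them onto, replace $A$ by $A\times[M]$, and replace each follower by $M$ followers. The $t$-th of these maps $A\times\{t\}$ onto the rows arbitrarily, and uses the old map elsewhere.

For every strategy, the average over $t$ of the mass of $A\times\{t\}$ is $1/M$. Since $\bar f$ is Lipschitz, the normalized maximum changes by $O(1/M)$. A polynomially large $M$ suffices. ∎

## 4 Approximating an Equilibrium

A strategy is *$k$-uniform* if its probabilities are multiples of $1/k$. For constant $k$, these strategies can be enumerated in polynomial time. In a finitely generated class, every game can be written as $G^\pi$ with $\pi$ onto, where $G$ is one of the finitely many games obtained from the generators by deleting rows.

Continuous classes are handled by the standard sampling argument (Lipton, Markakis, and Mehta 2003; Cheng et al. 2015).

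**Theorem 5.** *If $\mathcal C$ is finitely generated and continuous, the best trembled $k$-uniform strategy has value at least $\mathrm{OPT}-O(k^{-1/2})$.*

*Proof.* Let $\hat x$ be the empirical distribution of $k$ samples from a strategy $x$. For each follower, $\mathbb E\|\pi\hat x-\pi x\|\le\sqrt{r/k}$. By (1), $\mathbb E f^\tau(\pi\hat x)\ge f(\pi x)-O(k^{-1/2})$. In the optimistic case, we apply (1) to the subgame on the support of $\pi x$. Averaging over the followers proves the claim. ∎

For hardness, we build a random map $\pi$ with two behaviours. In a YES-instance, one strategy almost always makes $\pi x$ equal to a prescribed point. In a NO-instance, every strategy performs as if fixed pieces of its mass had been sent to independent random rows.

Hiding a solution in a distribution that otherwise looks independent follows Feldman et al. (2012), and querying many neighbours of one vertex goes back to Feige (1998). Here the construction must hit a point exactly, work for an arbitrary game, and control the direction in which ties are broken.

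A LABEL-COVER instance is a biregular bipartite graph $(U,U',E)$ with a map $\phi_{uv}:\Sigma\to\Sigma'$ on each edge. A labelling satisfies the edge $uv$ if $\phi_{uv}$ sends the label of $u$ to that of $v$. For every $\eta>0$ there are constant alphabets for which it is NP-hard to distinguish the following cases (Arora et al. 1998; Raz 1998). In a YES-instance, some labelling satisfies all the edges. In a NO-instance, none satisfies more than an $\eta$ fraction.

Copying every vertex of $U$ the same number of times preserves both cases. So we may assume that $|U|$ and the degrees in $U'$ are multiples of any given constant.

**Lemma 6.** *Fix positive integers $J$, $R$ and $1/\varepsilon$, and let $\eta=\varepsilon^3/4$. Given a LABEL-COVER instance, one can list in polynomial time a distribution over tuples of disjoint sets $B_0,\dots,B_J\subseteq U\times\Sigma$, with $B_0$ of the form $\{u_0\}\times\Sigma$, such that the following hold.*

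- *In a YES-instance, a satisfying labelling uses no pair of $B_1\cup\dots\cup B_J$, with probability at least $1-\varepsilon$.*
- *In a NO-instance, for every $x\in\Delta(U\times\Sigma)$, with probability at least $1-4\varepsilon$ we have $x(B_j)\ge R\,x(B_{j-1})$ for all $j\in[J]$.*

*Proof.* Choose $v\in U'$ uniformly. Form $S\subseteq\Sigma'$ by including each label independently with probability $\varepsilon$. From the neighbours of $v$, draw without replacement a vertex $u_0$ and groups $U_1,\dots,U_J$ of constant sizes $k_1,\dots,k_J$, fixed below. Put
$$B_j=\{(u,a):u\in U_j,\ \phi_{uv}(a)\in S\}\qquad(j\ge1).$$
There are polynomially many outcomes.

*YES-instance.* A satisfying labelling meets one of these sets only if the label of $v$ lies in $S$.

*NO-instance.* Let $j\ge2$, and condition on $v$, $S$ and $U_{j-1}\cup U_j$. This fixes $x(B_{j-1})+x(B_j)$, and the expected share of $B_{j-1}$ in this total is at most $k_{j-1}/k_j$. By Markov's inequality, $x(B_j)<R\,x(B_{j-1})$ has probability at most $(R+1)k_{j-1}/k_j$. We let the sizes grow fast enough to make this at most $\varepsilon/J$.

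It remains to treat $j=1$. Let $m_u=x(\{u\}\times\Sigma)$. Let $x_u$ be the conditional distribution of the label of $u$, chosen arbitrarily if $m_u=0$. Given $v$, let $U^*$ be the $\varepsilon$ fraction of its neighbours with largest $m_u$. For $b\in\Sigma'$, put
$$Q(b)=\mathbb E_{u\text{ neighbour of }v}\Big[\mathbf 1[u\in U^*]\;x_u\big(\phi_{uv}^{-1}(b)\big)\Big].$$
Then $\sum_bQ(b)=\varepsilon$. Also $\mathbb E_v\max_bQ(b)\le\eta$, as we see by labelling each $u$ according to $x_u$ and each $v$ by a maximizer of $Q$.

Given $v$, the variable $Q(S)$ has mean $\varepsilon^2$ and variance at most $\varepsilon^2\max_bQ(b)$. By Chebyshev's inequality,
$$\Pr[Q(S)<\varepsilon^2/2]\le4\eta/\varepsilon^2=\varepsilon.$$
Fix $v$ and $S$ with $Q(S)\ge\varepsilon^2/2$, and let $Z=\sum_{u\in U_1\cap U^*}x_u(\phi_{uv}^{-1}(S))$. Its mean is at least $k_1\varepsilon^2/2$ and its variance is at most $k_1$. So, for large $k_1$, we have $Z\ge R$ with probability at least $1-\varepsilon$.

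Finally, $u_0\notin U^*$ with probability $1-\varepsilon$. In that event $x(B_1)\ge m_{u_0}Z=x(B_0)Z$. A union bound completes the proof. ∎

**Rounding.** Fix a finite set $\mathcal C_0$ of games with at most $\rho$ rows. From here on, the constants in $O(\varepsilon)$ depend only on $\mathcal C_0$.

Let $N_0$ be a common denominator of the vertices of all closed cells. There is a constant $C$ with the following property for all large multiples $N$ of $N_0$. If $y\in\operatorname{cl}K$, then $K$ contains a point $y'$ with $Ny'$ integral and $\|y-y'\|\le C/N$. To find it, write $y$ as a convex combination of the vertices of $\operatorname{cl}K$, and round all the coefficients to positive multiples of $N_0/N$ with sum one.

Take $K$ to be the cell of $y$ in the optimistic case, and a chamber attaining $\bar f(y)$ in the pessimistic case. We call the resulting $y'$ a *rounding* of $y$. It satisfies
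$$f(y')\ge\bar f(y)-O(1/N).\tag{2}$$

**Probes.** Fix $\varepsilon,\beta\in(0,1)$, with $1/\varepsilon$ an integer. Let $H$ bound the absolute values of the coefficients of all forms. Choose $T$ so that $(1-\beta)^T$ times the number of forms is at most $\varepsilon$. Apply Lemma 6 with $J=\rho+T$ and $R=8H+2+1/\varepsilon$.

Put $M=N_0|U|^2$, $N=M|U|$ and $A=U\times[M]\times\Sigma$. The $N$ sets $\{(u,t)\}\times\Sigma$ are called *slots*. We view each $B_j$ as a subset of $A$ by including all $t$. Thus $B_0$ consists of $M$ slots.

A *probe* is a tuple $(G,\tau,q,y')$, where $G\in\mathcal C_0$, $\tau$ orders its rows, and $q,y'\in\Delta_r$. We require that the nonzero coordinates of $q$ be at least $\beta$, that $Ny'$ be integral, and that $\|q-y'\|\le2C/N$. A probe defines a random map $\pi:A\to[r]$ in three steps.

1. Draw $B_0,\dots,B_J$. Independently, give each slot, and each $B_j$ with $j>\rho$, an independent row drawn from $q$. Let $\pi^0$ send an action in such a $B_j$ to the row of $B_j$, and any other action to the row of its slot.
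2. Starting from $\pi^0$, change the rows of the slots in $B_0$ so that exactly $Ny'_i$ of the $N$ slots have row $i$, for every $i$. Skip this step if it is impossible.
3. For $j=1,\dots,r$, send $B_j$ to row $\tau_{r+1-j}$.

Given $x$ and the sets $B_j$, we have
$$\pi^0x=\sum_kz_ke_{X_k},\qquad X_k\sim q.\tag{3}$$
Here $z$ lists the masses of $B_{\rho+1},\dots,B_J$ and of what remains of each slot. The vector $z$ does not depend on the probe.

**Lemma 7.** *For $|U|$ large enough, the following hold, even if the rows of the slots are only 4-wise independent.*

- *In a YES-instance, there is a strategy $x^*$ such that $\Pr[\pi x^*=y']\ge1-2\varepsilon$ for every probe.*
- *In a NO-instance, $\mathbb E f(\pi x)\le\mathbb E f^\tau(\pi^0x)+O(\varepsilon)$ for every probe and every $x$, where in the pessimistic case $x$ is required to have full support.*

*Proof. YES-instance.* Let $x^*$ put mass $1/N$ on the satisfying label in each slot. Step 2 is possible unless, for some $i$, more than $Ny'_i$ slots outside $B_0$ have row $i$. This cannot happen if $q_i=0$. Otherwise, the number of such slots has mean at most $Ny'_i+2C-\beta M$ and variance at most $N$. Since $N/M^2\le1/|U|$, Chebyshev's inequality shows that Step 2 fails with probability at most $\varepsilon$. If it succeeds and the labelling avoids $B_1,\dots,B_J$, then $\pi x^*=y'$.

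*NO-instance.* At a cost of $O(\varepsilon)$, fix sets whose masses $b_j=x(B_j)$ satisfy $b_j\ge Rb_{j-1}$. Put $b=b_{\rho+1}$ and $Y=\pi^0x$, and let $I$ be the support of $q$. The maps $\pi$ and $\pi^0$ differ only on $B_0\cup\dots\cup B_\rho$, whose mass is at most $b/(R-1)$.

If $b=0$, then $\pi x=Y$. Also $b_0=0$, so the rule is optimistic and we are done. Assume $b>0$.

Let $\ell$ be a form with a nonzero coefficient on $I$. We claim that $|\ell(Y)|\ge b/4$, except with probability at most $(1-\beta)^T$. If the coefficients of $\ell$ on $I$ are all equal, then $|\ell(Y)|\ge1$. Otherwise, fix the rows of the slots, so that
$$\ell(Y)=\text{constant}+\sum_{j>\rho}b_j\xi_j,$$
where $\xi_j$ is the coefficient of $\ell$ at the row of $B_j$.

We use the argument for geometric weights of Diakonikolas et al. (2010). Two distinct integer vectors $\xi$ that last differ at index $j$ give sums at least $b_j(1-2H/(R-1))\ge b/2$ apart. So at most one vector gives $|\ell(Y)|<b/4$. Each vector has probability at most $(1-\beta)^T$, which proves the claim.

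With probability at least $1-\varepsilon$, the bound holds for all these forms. Each then has the same sign at $Y$ and at $\pi x$, because
$$|\ell(\pi x)-\ell(Y)|\le2Hb/(R-1)<b/4.$$
The remaining forms vanish at $Y$. Hence $Y$ lies in the closure of the cell $K$ of $\pi x$, and
$$f(\pi x)=\lambda_K(\pi x)\le\lambda_K(Y)+O(\varepsilon).$$

In the optimistic case, $\lambda_K(Y)\le f(Y)$ by upper semicontinuity.

In the pessimistic case, consider a form $\ell$ whose coefficients on $I$ are zero. Then $\ell(\pi x)$ differs from $\sum_{i=1}^r\ell_{\tau_i}b_{r+1-i}$ by at most $Hb_0$. Since $b_0>0$ and the masses grow by factors of at least $R$, its sign is that of the first nonzero $\ell_{\tau_i}$. So $K$ is the chamber that defines $f^\tau(Y)$, and $\lambda_K(Y)=f^\tau(Y)$. ∎

We also need a local description of a discontinuity.

**Lemma 8.** *If $G$ is not continuous, there are a rational interior point $y^2$, a nonzero linear function $\ell$ with $\ell(y^2)=0$, and $\kappa,C'>0$ such that*
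$$\bar f(y)\le\bar f(y^2)-\kappa\,\mathbf 1[\ell(y)<0]+C'\|y-y^2\|\qquad\text{for all }y\in\Delta_r.$$

*Proof.* Among the interior cells containing a discontinuity of $\bar f$, let $K$ have maximal dimension. A discontinuity means that the linear piece of some adjacent cell is strictly below $\bar f$ at that point. This condition is open in $K$, so it holds at a rational $y^2\in K$. As $K$ is not a chamber, some form $\ell$ vanishes on it.

Let $B$ be a small open ball around $y^2$. Every cell other than $K$ that meets $B$ has larger dimension, so $\bar f$ is continuous on $B\setminus K$. For $y\in B\setminus K$, the limit of $\bar f$ along the segment from $y$ to $y^2$ is
$$h(y)=2\bar f\big((y+y^2)/2\big)-\bar f(y).$$
This function is continuous and takes finitely many values, so it is locally constant. It is at most $\bar f(y^2)$, and it is strictly smaller somewhere, hence at a point with $\ell\ne0$.

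After changing the sign of $\ell$ if necessary, $h$ equals a constant $\bar f(y^2)-\kappa$ on the convex set $B\cap\{\ell<0\}$. Since $\bar f(y)=h(y)+O(\|y-y^2\|)$, the inequality holds on $B$. Increasing $C'$ extends it to $\Delta_r$. ∎

**Theorem 9.** *If $\mathcal C$ is neither pure nor continuous, approximating OPT within some additive constant is NP-hard.*

*Proof.* Consider a triple $(G,\tau,y)$ and a probability vector $z$. Let $Y=\sum_kz_ke_{X_k}$, with the $X_k\sim y$ 4-wise independent, and call $\bar f(y)-\mathbb E f^\tau(Y)$ the *loss*. We first find at most two rational triples whose weighted average loss is at least a constant $\gamma>0$, for every $z$ and every such joint distribution.

Let $G_1\in\mathcal C$ be a game that is not pure. If $f^\tau(e_i)<\bar f(e_i)$ for some $\tau$ and $i$, the single triple $(G_1,\tau,e_i)$ suffices. Otherwise Lemma 3 applies to $G_1$ and gives $y^1$. Lemma 8, applied to a game $G_2\in\mathcal C$ that is not continuous, gives $y^2$ and $\ell$. Use any orderings in these two triples.

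Let $Z=\sum_kz_k\xi_k$, where the $\xi_k$ are 4-wise independent copies of a fixed bounded, centred, nonzero variable. Then $\mathbb EZ^2=\Theta(\|z\|_2^2)$ and $\mathbb EZ^4=O(\|z\|_2^4)$. The Hölder and Cauchy–Schwarz inequalities give
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}=\Omega(\|z\|_2),\qquad\Pr[Z<0]\ge\frac{(\mathbb E|Z|/2)^2}{\mathbb EZ^2}=\Omega(1).$$

Apply the first bound to $Y_i-y^1_i$, for a coordinate with $0<y_i^1<1$. By Lemma 3, the loss at $y^1$ is at least $c_1\|z\|_2$. Apply the second bound to $\ell(Y)$. By Lemma 8, the loss at $y^2$ is at least $c_2-c_3\|z\|_2$. Here $c_1,c_2,c_3$ are positive rational constants. Weights proportional to $c_3$ and $c_1$ give $\gamma=c_1c_2/(c_1+c_3)$.

*Mapping.* For each chosen triple, use the probe with $q=y$ and with $y'$ a rounding of $y$, taking $\beta$ small enough. The rows of the slots can be drawn 4-wise independently from a sample space of polynomial size (Alon, Babai, and Itai 1986), by treating each prime factor of the constant denominator of $q$ separately. Create a follower $G^\pi$ for every outcome, weighted by its probability times the weight of its triple. Let $v^*$ be the weighted average of the numbers $\bar f(y)$.

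*YES-instance.* By Lemma 7 and (2), $\mathrm{OPT}\ge v^*-O(\varepsilon)$.

*NO-instance.* By Lemma 7 and (3), $V(x)\le v^*-\gamma+O(\varepsilon)$. In the pessimistic case we obtain this for $x$ with full support, and lower semicontinuity extends it to all $x$.

A small $\varepsilon$ leaves a constant gap. Rounding the weights to multiples of an inverse polynomial and repeating followers makes the weights uniform and keeps a constant gap. ∎

This completes the proof of Theorem 1.

**The approximation threshold.** The same probes give the exact size of the gap. Let $\mathcal C$ be finitely generated, and let $\mathcal C_0$ consist of the generators and the games obtained from them by deleting rows. Let $\Omega$ be the compact space of triples $\omega=(G,\tau,y)$ with $G\in\mathcal C_0$, and write $\bar f(\omega)=\bar f_G(y)$.

For a rational probability vector $z$ of any finite length, let
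$$\Phi_z(\omega)=\mathbb E\,f_G^\tau\Big(\sum_kz_ke_{X_k}\Big),\qquad X_k\sim y\text{ independent}.$$
For $\theta\in[0,1]$, define
$$\gamma_\theta(\mathcal C)=\sup_\nu\ \inf_z\int(\theta\bar f-\Phi_z)\,d\nu,$$
where $\nu$ ranges over the Borel probability measures on $\Omega$. The choice $\theta=1$ concerns additive approximation, and smaller $\theta$ concerns approximation ratios.

**Theorem 10.** *Let $\mathcal C$ be finitely generated, $\theta\in[0,1]$ and $\alpha>0$. Under either tie-breaking rule, the following hold.*

1. *For some constant $k$, the best trembled $k$-uniform strategy always has value at least $\theta\,\mathrm{OPT}-\gamma_\theta(\mathcal C)-\alpha$.*
2. *Unless NP ⊆ BPP, no polynomial-time algorithm always finds a strategy of value at least $\theta\,\mathrm{OPT}-\gamma_\theta(\mathcal C)+\alpha$.*

*Proof.* The function $\Phi_z$ is a polynomial in $y$, so $\theta\bar f-\Phi_z$ is bounded and upper semicontinuous. The sets
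$$\Big\{\nu:\int(\theta\bar f-\Phi_z)\,d\nu<\gamma_\theta+\alpha/3\Big\}$$
are therefore open in the weak topology, and they cover the compact space of probability measures on $\Omega$. Take a finite subcover, and let $k$ be a common denominator of its vectors $z$.

Given an instance, let $x$ be within $\alpha/3$ of optimal. Write each follower's game as $G^\pi$ with $G\in\mathcal C_0$ and $\pi$ onto, and let $\tau$ list the rows by first appearance. Let $\nu$ be the weighted distribution of the triples $(G,\tau,\pi x)$, and choose $z$ from the subcover accordingly. Draw independent actions from $x$ and play them with probabilities $z$. This strategy is $k$-uniform, and its expected value under vanishing trembles is $\int\Phi_z\,d\nu$. Since $\int\bar f\,d\nu\ge V(x)$, part 1 follows.

For part 2, suppose that such an algorithm exists, and take $\varepsilon$ much smaller than $\alpha$. Choose $\nu$ within $\varepsilon$ of the supremum. After conditioning on an event of probability at least $1-\varepsilon$, we may assume that all nonzero coordinates of $y$ are at least $2\beta$, for some $\beta>0$. Then
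$$\int(\Phi_z-\theta\bar f)\,d\nu\le-\gamma_\theta+O(\varepsilon)\qquad\text{for all }z.\tag{4}$$
We do not assume that $\nu$ is computable. The reduction will find suitable weights by calling the algorithm repeatedly.

*Mapping.* Let $\mathcal P$ be the set of probes with $Nq$ integral. It has polynomial size. For $P=(G,\tau,q,y')\in\mathcal P$, put
$$h_P(x)=\mathbb Ef_G(\pi x)-\theta f_G(y').$$
For each probe, draw polynomially many independent maps, and let $\hat h_P$ be the empirical version of $h_P$.

For a fixed $\pi$, the condition $f_G(\pi x)>t$ is a Boolean combination of $O(1)$ linear inequalities in $(x,t)$. So $s$ maps produce at most $O(s)^{|A|+1}$ patterns, and the sets $\{\pi:f_G(\pi x)>t\}$ have polynomial VC dimension. By uniform convergence (Vapnik and Chervonenkis 1971) and integration over $t$, with probability at least $2/3$ we have $|\hat h_P(x)-h_P(x)|\le\varepsilon$ for all $P$ and $x$. Assume that this holds.

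Each distribution $\mu$ on $\mathcal P$ now defines an instance, in which the sampled followers of $P$ share the weight $\mu(P)$ equally.

*YES-instance.* By Lemma 7, this instance has $\mathrm{OPT}\ge\mathbb E_\mu f_G(y')-O(\varepsilon)$. Hence, for every $\mu$, the algorithm returns $x$ with
$$\mathbb E_\mu\hat h_P(x)\ge-\gamma_\theta+\alpha-O(\varepsilon).\tag{5}$$

*NO-instance.* Turn $(G,\tau,y)\sim\nu$ into a probe as follows. Let $y'$ be a rounding of $y$, and let $q$ be a point of the cell of $y$ with $Nq$ integral and $\|q-y\|\le C/N$. Taking the first valid choices in a fixed order defines a distribution $\nu'$ on $\mathcal P$.

The points $q$ and $y$ have the same support, and their relative entropy is $O(1/(\beta N^2))$. By Pinsker's inequality, $N+T$ independent draws from $q$ are within total variation distance $\varepsilon$ of as many draws from $y$, once $N$ is large. Lemma 7 and (2)–(4) then give
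$$\mathbb E_{\nu'}\hat h_P(x)\le-\gamma_\theta+O(\varepsilon)\qquad\text{for every rational }x.\tag{6}$$
In the pessimistic case, lower semicontinuity again removes the full-support condition.

*Contradiction.* Run the multiplicative weights method (Freund and Schapire 1997) on $\mathcal P$. In round $t$, give the algorithm the instance of the current distribution $\mu_t$, receive $x_t$, and charge each $P$ the loss $\hat h_P(x_t)$. After $O(\varepsilon^{-2}\log|\mathcal P|)$ rounds, the average of $\mathbb E_{\mu_t}\hat h_P(x_t)$ exceeds the average loss of any fixed distribution by at most $\varepsilon$.

By (6), this computable average is at most $-\gamma_\theta+O(\varepsilon)$ in a NO-instance. By (5), it is at least $-\gamma_\theta+\alpha-O(\varepsilon)$ in a YES-instance. Comparing it with a fixed rational threshold decides LABEL-COVER in randomized polynomial time. ∎

**Discussion.** For the class generated by the deterrence game, the best polynomial-time ratio is $3/4$ with optimistic attackers and $1/2$ with pessimistic ones, unless NP ⊆ BPP.

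For the algorithms, consider an attacker deterred by $x$. An equal mixture of two actions sampled from $x$ deters him with probability at least $3/4$ in the optimistic case. A single sampled action deters him with probability at least $1/2$ in the pessimistic case.

For hardness, take $y=(\frac12,\frac12)$ and let $\tau$ start with "unguarded". The first coordinate of $\sum_kz_ke_{X_k}$ is symmetric about $\frac12$ and equals $\frac12$ with probability at most $\frac12$. So $\Phi_z\le3/4$ and $\Phi_z\le1/2$, respectively, whereas $\bar f(y)=1$. The second threshold parallels the known one for agreement with halfspaces (see Feldman et al. 2012).

The decoy game separates the two rules much further. In the optimistic case, if $y_1\ge y_2$, an equal mixture of two samples fails with probability $y_2^2+2y_2y_3\le y_2(2-3y_2)\le1/3$. So the ratio $2/3$ is achievable.

In the pessimistic case, take an $n$-vertex graph, with one action and one attacker per vertex. For attacker $v$, action $v$ guards the valuable site and the neighbours of $v$ guard the decoy. The attackers who choose the decoy form an independent set, and the uniform strategy on any independent set sends all its members to the decoy. Hence approximation within a factor $n^{1-\varepsilon}$ is NP-hard (Zuckerman 2007). This variant of the clique reduction of De Nittis, Marchesi, and Gatti (2018) uses a single fixed $3\times2$ game.

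## 5 Equilibrium Computation in General Polymatrix Games

We now allow edges between followers, and followers who are not adjacent to the leader. A follower's utility is the sum of his payoffs on his edges. After the commitment, the followers play the pure Nash equilibrium that is best, or worst, for the leader. A commitment that induces no pure equilibrium is infeasible.

The leader's edges carry games from a class $\mathcal C$. The other edges carry games from a set $\mathcal D$ of rational bimatrix games. We assume that $\mathcal D$ is closed under duplicating, deleting and reordering the actions of either player, and under multiplying both matrices by the same positive rational.

Call $\mathcal D$ *interactive* if some payoff matrix of one of its games is not of the form $(\alpha_i+\beta_j)_{ij}$. Call it *inert* if no player's payoff ever depends on his own action. If $\mathcal D$ is inert, put $\mathcal C'=\mathcal C$. Otherwise, let $\mathcal C'$ be the class obtained from $\mathcal C$ by adding an arbitrary rational constant, or *bias*, to each column of $F$.

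**Theorem 11.** *Suppose that in some game of $\mathcal C$ the leader's payoff depends on the follower's action. Under either tie-breaking rule, commitment in polymatrix games over $(\mathcal C,\mathcal D)$ is polynomial if $\mathcal D$ is not interactive and $\mathcal C'$ is concave or pure. In every other case, computing OPT is NP-hard.*

*Proof.* If $\mathcal D$ is not inert, we can give any follower arbitrary biases. Indeed, some game of $\mathcal D$ has two actions with different payoffs against a fixed action of the opponent. Join the follower to a new follower who has only that fixed action. By duplication and scaling, this edge gives any chosen action any positive bonus relative to the others.

Suppose that $\mathcal D$ is not interactive. An edge between followers then adds to each of them a bias and a term he does not control. So every instance reduces to an instance of $\mathrm{Commit}(\mathcal C')$. Conversely, the hard instances of Theorem 1 are generated by two fixed games of $\mathcal C'$, whose biases we can implement. The claim follows from Theorem 1.

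Now suppose that $\mathcal D$ is interactive, and hence not inert. Some $2\times2$ subgame has a payoff matrix that is not of the form $\alpha_i+\beta_j$. Call the owner of this matrix the *reader* and the other player the *source*, with actions $t,s\in\{-1,1\}$, respectively. We cancel the biases and ignore the terms a player does not control. By scaling and relabelling, for any nonzero rational weight $W$ we get an edge that pays $Wst$ to the reader and $cWst$ to the source. Here $c$ is a fixed rational.

Give the leader a single action, at which her payoff depends on the follower's action. Using biases, we can leave each of her neighbours with only two undominated actions, between which her edge leaves him indifferent and which give her different payoffs. Label them so that she prefers $+1$ in the optimistic case and $-1$ in the pessimistic case. Under either rule, OPT then determines the largest number of her neighbours who play $+1$ in a pure equilibrium. Let $([n],E)$ be a graph.

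*Case $c\ge0$.* Each vertex $i$ has a source with action $s_i$, joined to a private reader by an edge of weight $2n$. For each ordered pair $(i,j)$ with $\{i,j\}\in E$, add a reader adjacent to the leader, with utility $t(s_i-s_j-1)$. His unique best response is $+1$ exactly when $s_i=1$ and $s_j=-1$, and is $-1$ otherwise.

Every vector $s$ extends to an equilibrium. Indeed, a source whose private reader copies him has no profitable deviation, since his other edges have total absolute weight less than $2n$. So the largest count is the size of a maximum cut.

*Case $c<0$.* Each vertex $i$ has a source adjacent to the leader. Each edge $e=\{i,j\}$ has a reader with utility $t_e(s_i+s_j-1)$, who plays $+1$ exactly when $s_i=s_j=1$. Bias source $i$ so that his utility is
$$c\,s_i\sum_{e\ni i}(1+t_e).$$
If a reader played $+1$ in an equilibrium, his sources would be playing $+1$ and would gain by switching. So the sources playing $+1$ form an independent set. Conversely, for every independent set, all readers play $-1$ and all sources are indifferent. So the largest count is the independence number. ∎

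## 6 Conclusions and Future Works

For classes closed under duplicating, deleting and reordering the leader's actions, and unless P = NP, concavity and purity are the only sources of exact tractability against many independent followers. For the remaining finitely generated classes, continuity decides whether an additive approximation scheme exists. The criteria have the same form for optimistic and pessimistic followers, but they can place the same class on opposite sides.

Three questions remain open. The first is whether Theorem 10 holds under P ≠ NP alone. The second is to classify the multiplicative ratios when OPT may tend to zero, where the additive term in Theorem 10 is too coarse. The third is to extend Theorem 11 to followers who play mixed equilibria.
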